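\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\AltReg}{\operatorname{Reg}^{\mathrm{alt}}}
\newcommand{\BR}{\operatorname{BR}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{Minimax Alternating Regret for Convex Losses\\ on the Simplex and on Polytopes}
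\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study alternating regret in online convex optimization (OCO) with bounded convex losses. Zhang~\cite{zhang} and Tao and Zheng~\cite{tao} proved an $\order(d\log(1+T/d))$ bound for every $d$-dimensional compact convex set and showed that it is attained on a product of disks. The rate on the simplex, the cube, and even the interval was not determined.

We show that on polytopes the correct dependence on the horizon is the iterated logarithm $\log^*T$. On every $d$-dimensional polytope with $n$ vertices, the minimax alternating regret is $\order(d\log^*T+d\log n)$, and it is $\Theta(d\log^*T)$ for all sufficiently large $T$. On the simplex $\Delta_d$ we determine it for all dimensions and horizons: it is
\[
\Theta\Bigl(d\log^*\tfrac Td+d\log\min\bigl\{d,\log\tfrac Td\bigr\}\Bigr)
\]
for $T\ge16d$, and $\Theta(T)$ otherwise. Our general upper bound applies to every compact convex set and contains the earlier bound as a special case. We also show that no domain with more than one point admits a horizon-independent bound.

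The upper bounds use minimax duality and do not give an efficient algorithm. The iterated logarithm enters through an inequality for upward jumps of a positive martingale.
\end{abstract}

\section{Introduction}

When two players update their strategies in turn, each move of the opponent is met twice: by the strategy chosen before it and by the strategy chosen after it. Alternating regret \cite{wibisono,cevher,hait} is the corresponding performance measure for a single learner facing an adversary. If both players keep it below $V$, their empirical play over $T$ rounds is an $\order(V/T)$-approximate equilibrium \cite{hait}.

Following bounds of order roughly $T^{1/3}$ \cite{cevher,hait}, Zhang~\cite{zhang} and, independently, Tao and Zheng~\cite{tao} showed that the minimax alternating regret is $\Theta(\log d)$ for $d$ experts. For bounded convex losses, they showed that it is $\Theta(d\log(1+T/d))$ on the worst domain of dimension $d\ge2$.

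The second rate grows with $T$ and the first does not. The two settings differ in both the losses and the domain: the $\log T$ lower bound uses nonlinear losses, and it also uses the curved boundary of a disk at every scale. For convex losses on the simplex or the cube, these works leave a gap between a constant and $\log T$, and their OCO lower bound does not cover dimension one. This raises the following question.

\begin{center}
\emph{What is the minimax alternating regret for bounded convex losses on a polytope?}
\end{center}

\paragraph{Contributions.}
The answer is neither constant nor logarithmic in $T$. Write $V_T(\cX)$ for the minimax alternating regret on $\cX$ with bounded convex losses. No Lipschitz or smoothness condition is imposed.

\begin{theorem}[Informal]
Every $d$-dimensional polytope $P$ with $n$ vertices satisfies $V_T(P)=\order(d\log^*T+d\log n)$ for all $T$, and $V_T(P)=\Theta(d\log^*T)$ for $T\ge T_0(P)$. For all $d\ge2$ and $T\ge16d$,
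\[
V_T(\Delta_d)=\Theta\Bigl(d\log^*\tfrac Td+d\log\min\bigl\{d,\log\tfrac Td\bigr\}\Bigr).
\]
All implied constants are universal.
\end{theorem}

The results are organized as follows.
\begin{itemize}
\item Section~\ref{sec:simplex} treats the simplex. The lower bound hides the order of magnitude of each coordinate of the comparator, and also the order of the coordinates. For the upper bound we split a surrogate loss into a Lipschitz part and a nonnegative remainder. The first part has a horizon-independent cost, and the second costs $\order(\log^*T)$ per coordinate plus a horizon-independent term.
\item Section~\ref{sec:general} extends both bounds to all polytopes. The upper bound is stated for any convex set in terms of covers by simplices, and it recovers the OCO bound of \cite{zhang,tao} when the simplices are single points. For two-player convex games on fixed polytopes, it improves the convergence rate $\order(\log T/T)$ of those papers to $\order(\log^*T/T)$.
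\end{itemize}

\subsection{Related Works}

\paragraph{Alternating regret.}
The notion arose in the analysis of alternating mirror descent \cite{wibisono}. Its adversarial study is due to Cevher et al.~\cite{cevher} for linear losses and Hait et al.~\cite{hait} for convex losses. The closest works are \cite{zhang,tao}, whose bound is, to our knowledge, the best previously known for bounded convex losses on polytopes. We use two ideas from \cite{zhang}. One is to subtract a variance term from a log-partition potential and prove concavity along the segment from one loss to the negative of the next. The other is to build lower bounds from a shallow slope and a steep hinge. Nan and Kroer~\cite{nan} recently proved logarithmic total regret for unmodified alternating mirror descent in bilinear zero-sum games. That result concerns self-play rather than adversarial losses.

\paragraph{Duality and chaining.}
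Passing to a Bayesian problem by the minimax theorem is a standard method \cite{abernethy,bdkp}, as is charging changes of the posterior to entropy \cite{russo}. Chaining in online learning appears in \cite{cbl,gaillard}. The tree potential we use is that of nested exponential weights \cite{martin}. Our surrogate averages an action with the posterior mean, which resembles the kernels of \cite{ble}.

\section{Preliminaries}

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$, let $\Delta_n$ be the probability simplex in $\R^n$, and write $x(S)=\sum_{i\in S}x_i$ and $a_+=\max\{a,0\}$. Vector inequalities are coordinatewise. Logarithms are natural. For $x\ge1$, $\log^*x$ is the least $k\ge1$ for which the $k$-fold logarithm of $x$ is at most $1$. Constants hidden in $\order,\Omega,\Theta$ are universal.

\paragraph{Problem setting.}
Let $\cX$ be a compact convex set, and let the horizon $T\ge1$ be known. In round $t\in[T]$ the learner picks $x_t\in\cX$ and then sees a convex function $f_t:\cX\to[0,1]$. It picks $x_{T+1}$ at the end. With $f_0=f_{T+1}=0$, define
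\[
\AltReg_T(u)=\sum_{t=1}^T\bigl(f_t(x_t)+f_t(x_{t+1})-2f_t(u)\bigr)
=\sum_{t=1}^{T+1}\bigl((f_{t-1}+f_t)(x_t)-(f_{t-1}+f_t)(u)\bigr).
\]
Let $V_T(\cX)$ be the infimum over randomized learners of the supremum over fixed loss sequences of $\E\sup_{u}\AltReg_T(u)$. The range $[-1,1]$ used in \cite{zhang} doubles this value.

By convexity, replacing each random action by its mean does not increase the expected regret on any fixed sequence. It therefore suffices to consider deterministic learners. Against such a learner, an adversary that sees $x_t$ before choosing $f_t$ produces a fixed sequence. Thus our upper bounds hold against adaptive adversaries, and our lower bounds hold with oblivious ones. An adversary that finishes early plays zero losses afterwards.

\paragraph{Domination.}
For $\rho\in[0,1]$, say that $x$ \emph{$\rho$-dominates} $y$ if $x\in(1-\rho)y+\rho\cX$. In that case
\begin{equation}\label{eq:dom}
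f(x)\le f(y)+\rho\qquad\text{for every convex }f:\cX\to[0,1].
\end{equation}
On $\Delta_n$, domination means $x\ge(1-\rho)y$. For a nonempty $\sigma\subseteq[n]$ and integers $D\ge s\ge|\sigma|$, let $\Gamma_D(\sigma)$ be the set of points of $\Delta_n$ with support exactly $\sigma$ whose coordinates are multiples of $1/D$. Every $u\in\Delta_n$ supported within $\sigma$ is $(s/D)$-dominated by a point of $\Gamma_D(\sigma)$, because the positive integers $\lfloor(D-s)u_i\rfloor+1$, $i\in\sigma$, sum to at most $D$.

\section{Alternating Regret on the Simplex}\label{sec:simplex}

\subsection{Lower Bound}

\begin{theorem}\label{thm:simplex-lower}
For $d\ge2$, we have $V_T(\Delta_d)\ge\frac12\min\{T,\lfloor d/2\rfloor\}$. If $T\ge16d$, then
\[
V_T(\Delta_d)=\Omega\Bigl(d\log^*\tfrac Td+d\log\min\bigl\{d,\log\tfrac Td\bigr\}\Bigr).
\]
\end{theorem}

Losses are nonnegative, so $\AltReg_T(u)$ is at least $\sum_t(f_t(x_t)-2f_t(u))$, which we call the adversary's \emph{gain}. We use two kinds of losses. A \emph{push} $(x-b)_+$ slowly penalizes a large coordinate, and a \emph{hit} $(1-x/\theta)_+$ penalizes a small coordinate at once.

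Suppose the comparator may lie at any of $K$ dyadic scales. Pushing down through these scales either costs the learner a constant or exposes it to a hit. Afterwards the comparator can still grow by a factor of order $K$ at little cost. This leaves about $\log K$ scales on which to repeat the argument.

Define $\Lambda_0=1$, $K_l=48\Lambda_{l-1}$ and $\Lambda_l=2^{K_l+1}\Lambda_{l-1}$. Since $\Lambda_l\le2^{50\Lambda_{l-1}}$, we have $\log^*\Lambda_J=\order(J+1)$.

\begin{lemma}\label{lem:scalar}
Let $J\ge1$ and $0<\beta\le\Lambda_J^{-2}$. There is an adversary on $[0,1]$ that, against any actions, plays at most $J$ hits and $1/\beta$ pushes and gains at least $J/4$ with a comparator $u\in[\beta,\Lambda_J\beta]$.
\end{lemma}

\begin{proof}
The adversary maintains a floor $b$, initially $\beta$, and runs stages $l=J,\dots,1$. In stage $l$, put $K=K_l$ and go through the $K$ thresholds $\theta=2^{K+1}b,2^Kb,\dots,4b$. Spend up to $\lceil2/(K\theta)\rceil$ rounds on each, as follows.
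\begin{itemize}
\item If $x_t\le\theta/2$, play the hit $(1-x/\theta)_+$ and end the stage. The learner pays at least $1/2$.
\item Otherwise play the push $(x-b)_+$. The learner pays at least $\theta/4$.
\end{itemize}
If all thresholds are exhausted, the learner has paid at least $1/(2K)$ for each. In either case it pays at least $1/2$ in the stage. The new floor $b'$ is the last threshold used, so $4b\le b'\le2^{K+1}b$.

Let $u$ be the final floor. Then $u\in[\beta,\Lambda_J\beta]$, and the floor $b'$ produced by stage $l$ satisfies $b'\le u\le\Lambda_{l-1}b'$. In particular every hit vanishes at $u$. Since $K\theta\le\Lambda_J^2\beta\le1$, the number of pushes in stage $l$ is at most
\[
\sum_{\theta\ge b'}\frac3{K\theta}\le\frac6{Kb'}=\frac1{8\Lambda_{l-1}b'}.
\]
Each costs the comparator at most $u$, so together they cost it at most $1/8$. The stage therefore gains at least $1/2-2/8=1/4$. Floors grow by a factor of at least $4$, so there are at most $1/\beta$ pushes in total.
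\end{proof}

The second construction fixes the scales and hides which coordinate takes each one.

\begin{lemma}\label{lem:block}
Let $m\ge1$ and let $A\subseteq[d]$ have $k=2\cdot8^m$ elements. There is an adversary whose losses are hits and pushes applied to sums $x(S)$ with $S\subseteq A$, and which has the following property. Against any actions, it plays at most $km/2$ hits and $md\,2^{k/2+1}$ pushes, and gains at least $km/4$ with a comparator satisfying $u(A)\le1/d$.
\end{lemma}

\begin{proof}
In stage $l=1,\dots,k/2$, set $\theta=2^{-l}/d$ and let $S$ consist of $8^m$ coordinates of $A$ not selected in earlier stages. Repeat the following step $m$ times.

As long as $x_t(S)>3\theta$, play $(x(S)-2\theta)_+$. If this happens $1/\theta$ times, the learner has paid at least $1$, and we let $S'$ be any eighth of $S$. If instead $x_t(S)\le3\theta$ occurs first, let $S'$ be an eighth of $S$ with $x_t(S')\le3\theta/8$ and play $(1-x(S')/\theta)_+$. The learner then pays more than $1/2$. In both cases replace $S$ by $S'$.

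After $m$ steps $S=\{i\}$. Select $i$ and set $u_i=\theta$. Coordinates of $A$ that are never selected are set to zero. Every set used in stage $l$ has $u$-mass in $[\theta,2\theta]$, so all losses vanish at $u$. Summing over the $km/2$ steps gives the claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simplex-lower}]
For the first bound, in each of $\min\{T,\lfloor d/2\rfloor\}$ rounds choose $i$ with $x_{t,i}\le1/d$ and play $(1-dx_i/2)_+$. The learner pays at least $1/2$ each time. A comparator with mass at least $2/d$ on each chosen coordinate pays nothing.

For the second bound, we run adversaries on disjoint blocks of $[d-1]$ in parallel. In each round, every unfinished adversary proposes a loss. If some propose hits, play one of these hits and advance only its owner. Otherwise play the sum of the pushes, which is at most $\sum_ix_i=1$, and advance everyone. The gains add, and the number of rounds is at most the total number of hits plus the largest number of pushes. Each block below uses comparator mass at most $1/d$, and coordinate $d$ takes the remaining mass.

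Apply Lemma~\ref{lem:scalar} to each of $d-1$ coordinates with $\beta=1/(d\Lambda_J^2)$. This gains $(d-1)J/4$ in at most $2d\Lambda_J^2$ rounds. The largest $J\ge0$ with $2\Lambda_J^2\le T/d$ satisfies $\log^*(T/d)=\order(J+1)$.

Alternatively, apply Lemma~\ref{lem:block} to $\lfloor(d-1)/k\rfloor$ blocks, where $k=2\cdot8^m\le d-1$. This gains at least $(d-1)m/8$ in at most $d2^k$ rounds. Take the largest $m\ge1$ with $k\le\min\{d-1,\log_2(T/d)\}$, or $m=0$ if there is none. Then $\log\min\{d,\log(T/d)\}=\order(m+1)$. The three constructions together give $V_T(\Delta_d)=\Omega(d(1+J+m))$.
\end{proof}

\subsection{Upper Bound}\label{sec:upper}

We state the main upper bound for a union of faces, since this form transfers to other domains.

\begin{theorem}\label{thm:faces}
Let $\Sigma$ be a family of $N$ nonempty subsets of $[n]$, each of size at most $s$. There is a deterministic learner on $\Delta_n$ such that, for all convex losses with values in $[0,1]$ and every $u$ supported within a member of $\Sigma$,
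\[
\AltReg_T(u)=\order(\log N+s\log s+s\log^*T).
\]
\end{theorem}

\begin{theorem}\label{thm:simplex-upper}
For $d\ge2$ and $T\ge16d$, we have $V_T(\Delta_d)=\order\bigl(d\log^*\frac Td+d\log\min\{d,\log\frac Td\}\bigr)$.
\end{theorem}

Together with Theorem~\ref{thm:simplex-lower} and the trivial bound $V_T\le2T$, this determines $V_T(\Delta_d)$ for all $d$ and $T$. The proofs rest on three lemmas, which are proved in Appendix~\ref{app:lemmas}.

\paragraph{The Bayesian problem.}
Fix a finite set $\cU\subseteq\Delta_n$. A \emph{prior} is a finitely supported joint law of convex losses $f_1,\dots,f_T:\Delta_n\to[0,1]$ and a comparator $U\in\cU$. Let $\cF_t=\sigma(f_1,\dots,f_t)$, let $q_t$ be the law of $U$ given $\cF_t$, and let $X_t=\E[U\mid\cF_t]$.

For an $\cF_t$-measurable function $g_t$, write $\bar g_t(x)=\E[g_t(x)\mid\cF_{t-1}]$ for each deterministic $x$. Then
\[
\E\,\bar g_t(U)=\E\ip{q_{t-1}}{g_t},\qquad \E\,g_t(U)=\E\ip{q_t}{g_t}.
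\]
From now on, sums over $t$ run from $1$ to $T+1$. Define the Bayesian regret $\BR$ by
\[
m_t=f_{t-1}+\bar f_t,\qquad \mu_t=\inf_{x\in\Delta_n}m_t(x),\qquad
\BR=\sum_t\E\bigl[\mu_t-f_{t-1}(U)-f_t(U)\bigr].
\]

\begin{lemma}\label{lem:duality}
If $\BR\le B$ for every prior, then some deterministic learner guarantees $\AltReg_T(u)\le B+8$ for all $u\in\cU$.
\end{lemma}

\paragraph{Functions that are regular at all scales.}
Let $\cT_0=\{\cU\},\cT_1,\dots,\cT_H$ be nested partitions of $\cU$ ending in singletons, where each cell of $\cT_k$ splits into at most $B_k$ cells. Call a function on $\cU$ \emph{regular} if, for every $k$, it varies by at most $2^{1-k}$ on each cell of $\cT_k$.

\begin{lemma}\label{lem:chain}
Let $g_t$ be regular and $\cF_t$-measurable, with $g_0=g_{T+1}=0$. Let $c_t$ be $\cF_{t-1}$-measurable scalars, and put $w_t=g_{t-1}+\bar g_t-c_t$. Then
\[
\sum_t\E[\bar g_t(U)-g_t(U)]\le\frac18\sum_t\E|w_t(U)|+160\sum_{k<H}(2/3)^k\log B_k.
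\]
\end{lemma}

\paragraph{Nonnegative functions.}
A bounded convex loss can distinguish all the orders of magnitude of a small coordinate, so Lemma~\ref{lem:chain} alone gives a $\log\log T$ bound. Averaging an action with $X_{t-1}$ hides the scales far below the posterior mean. Scales far above the mean have little posterior mass, and they matter only when the mean jumps upward. The next lemma makes this quantitative.

\begin{lemma}\label{lem:positive}
Let $\cU=\bigcup_{\sigma\in\Sigma}\Gamma_D(\sigma)$, with $\Sigma$ as in Theorem~\ref{thm:faces} and $D\ge s$. Let $h_t:\cU\to[0,2]$ be $\cF_t$-measurable. Suppose that for all $u,u'\in\cU$ and $r\in(0,1)$,
\begin{equation}\label{eq:hyp}
u'+X_{t-1}\ge(1-r)(u+X_{t-1})\quad\Longrightarrow\quad h_t(u')\le h_t(u)+6r.
\end{equation}
Then
\[
\sum_t\E\,\bar h_t(U)\le\frac98\sum_t\E\,h_t(U)+\order(\log N+s\log s+s\log^*D).
\]
\end{lemma}

\subsection{Proofs of Theorems~\ref{thm:faces} and~\ref{thm:simplex-upper}}

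\begin{proof}[Proof of Theorem~\ref{thm:faces}]
Take $D=sT$ and $\cU=\bigcup_{\sigma\in\Sigma}\Gamma_D(\sigma)$. By \eqref{eq:dom}, restricting the comparator to $\cU$ costs at most $2$. By Lemma~\ref{lem:duality}, it suffices to bound $\BR$ for an arbitrary prior.

\emph{Step 1: the surrogate.}
Let $\hat f_t(x)=\inf_{y\in\Delta_n}\{f_t(y)+\|x-y\|_1\}$. This function is $1$-Lipschitz in $\ell_1$, and $0\le\hat f_t\le f_t$. Define $g_0=h_0=0$ and, for $t\ge1$,
\[
\varphi_t(u)=2f_t\Bigl(\frac{u+X_{t-1}}2\Bigr)-f_t(X_{t-1}),\qquad
g_t(u)=2\hat f_t\Bigl(\frac{u+X_t}2\Bigr)-f_t(X_t),
\]
\[
h_t=(\varphi_t-g_t)_+,\qquad \psi_t=g_t+h_t=\max\{\varphi_t,g_t\}.
\]
Convexity of $f_t$ gives $\varphi_t\le f_t$ and $g_t\le f_t$, so $\psi_t\le f_t$. The function $g_t$ is $1$-Lipschitz and at least $-1$, so $0\le h_t\le2$. All these functions vanish for $t=T+1$.

Suppose the premise of \eqref{eq:hyp} holds. Then $(u'+X_{t-1})/2$ $r$-dominates $(u+X_{t-1})/2$. Hence $\varphi_t(u')\le\varphi_t(u)+2r$ and $\|u'-u\|_1\le4r$. It follows that $h_t$ satisfies \eqref{eq:hyp}.

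\emph{Step 2: a pointwise inequality.}
For $x,y\in\Delta_n$, put $\rho=\|x-y\|_1/2$. The coordinatewise maximum of $x$ and $y$, divided by $1+\rho$, lies in $\Delta_n$ and $\rho$-dominates both points. Evaluating $m_t$ there gives $\mu_t\le f_{t-1}(y)+\bar f_t(x)+\|x-y\|_1$. Taking the infimum over $y$ yields
\[
\hat f_{t-1}(x)+\bar f_t(x)\ge\mu_t.
\]
Set $c_t=2\mu_t-m_t(X_{t-1})$. Applying the last inequality at $x=(u+X_{t-1})/2$, we obtain
\begin{equation}\label{eq:pointwise}
g_{t-1}(u)+\bar\psi_t(u)\ge g_{t-1}(u)+\bar\varphi_t(u)\ge c_t.
\end{equation}

\emph{Step 3: a negative term in the regret.}
Define
\[
b_t=f_{t-1}+\bar\psi_t-c_t=(f_{t-1}-g_{t-1})+(g_{t-1}+\bar\psi_t-c_t),\qquad M=\sum_t\E\,b_t(U).
\]
The first bracket is at least $h_{t-1}\ge0$, and the second is nonnegative by \eqref{eq:pointwise}. The function $w_t=g_{t-1}+\bar g_t-c_t$ equals the second bracket minus $\bar h_t$. Therefore
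\begin{equation}\label{eq:budget}
0\le\sum_t\E\,h_t(U)\le M,\qquad |w_t|\le b_t+\bar h_t.
\end{equation}
The function $f_{t-1}+\bar\varphi_t$ is convex and agrees with $m_t$ at $X_{t-1}$. Jensen's inequality gives
\[
\E[b_t(U)\mid\cF_{t-1}]\ge m_t(X_{t-1})-c_t=2(\mu_t-c_t).
\]
Using $\psi_t\le f_t$, we conclude that
\begin{equation}\label{eq:negative}
\BR\le\sum_t\E\bigl[\mu_t-c_t-b_t(U)+\bar\psi_t(U)-\psi_t(U)\bigr]
\le-\frac M2+\sum_t\E[\bar\psi_t(U)-\psi_t(U)].
\end{equation}

\emph{Step 4: bounding the two parts.}
Let $C_1=\order(\log N+s\log s+s\log^*D)$ be the additive term of Lemma~\ref{lem:positive}. That lemma and \eqref{eq:budget} give
\[
\sum_t\E[\bar h_t(U)-h_t(U)]\le\frac M8+C_1,\qquad \sum_t\E\,\bar h_t(U)\le\frac{9M}8+C_1.
\]
For $k\ge1$, let $\cT_k$ group the points of $\cU$ by their support and by the integers $\lfloor2^ksu_i\rfloor$. Its cells have $\ell_1$-diameter at most $2^{-k}$, so every $g_t$ is regular. Moreover $B_0\le N\binom{3s}s\le N8^s$, and $B_k\le2^s$ for $k\ge1$. Lemma~\ref{lem:chain} and \eqref{eq:budget} now give, with $C_2=\order(\log N+s)$,
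\[
\sum_t\E[\bar g_t(U)-g_t(U)]\le\frac18\Bigl(M+\frac{9M}8+C_1\Bigr)+C_2.
\]
Substituting both bounds into \eqref{eq:negative},
\[
\BR\le\Bigl(\frac{25}{64}-\frac12\Bigr)M+\frac98C_1+C_2\le\frac98C_1+C_2.
\]
Since $\log^*(sT)=\order(\log s+\log^*T)$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simplex-upper}]
If $d\le\log(T/d)$, then $T\le(T/d)^2\le e^{T/d}$, so $\log^*T\le1+\log^*(T/d)$. Theorem~\ref{thm:faces} with $\Sigma=\{[d]\}$ then gives the claim. It remains to prove $V_T(\Delta_d)=\order(d\log\log(T/d))$.

Restrict the comparator to $\cU=\Gamma_T([d])$, at a cost of at most $2d$. For $k\ge1$, let $\cT_k$ group points by the integers $\lfloor2^k\log(du_i)\rfloor$. Points in one cell $2^{-k}$-dominate each other, so every $f_t$ is regular. We have $B_k\le2^d$ for $k\ge1$. The integers $\lfloor2\log(du_i)\rfloor$ have positive parts summing to at most $2d$, and each negative part is at most $2\log(T/d)+1$. Hence $B_0\le8^d(2\log(T/d)+2)^d$.

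Apply Lemma~\ref{lem:chain} with $g_t=f_t$ and $c_t=\mu_t$. Then $w_t=m_t-\mu_t\ge0$, and
\[
\BR=\sum_t\E[\bar f_t(U)-f_t(U)-w_t(U)]=\order(d\log\log(T/d)).
\]
Lemma~\ref{lem:duality} completes the proof.
\end{proof}

\section{Alternating Regret on Polytopes and General Convex Sets}\label{sec:general}

\subsection{Lower Bound}

\begin{theorem}\label{thm:general-lower}
Every compact convex set $\cX\subseteq\R^d$ with more than one point has $V_T(\cX)=\Omega(\log^*T)$. For every $d$-dimensional polytope $P$, there is $T_0(P)$ such that $V_T(P)=\Omega(d\log^*T)$ for all $T\ge T_0(P)$.
\end{theorem}

For the second claim we run one scalar adversary for each face in a maximal chain of faces. Placing these adversaries at well-separated scales lets one point of $P$ serve as the comparator for all of them.

\begin{proof}
Composing losses with an affine map of $\cX$ onto $\Delta_2$ shows that $V_T(\cX)\ge V_T(\Delta_2)$. The first claim follows from Theorem~\ref{thm:simplex-lower}.

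Choose faces $\{v_0\}=P_0\subset P_1\subset\dots\subset P_d=P$ and points $v_j\in P_j\setminus P_{j-1}$. For $j\in[d]$, let $\lambda_j:P\to[0,1]$ be affine and vanish exactly on $P_{j-1}$. Put $\gamma=\min_j\lambda_j(v_j)\in(0,1]$. For $j=1,\dots,d$ in turn, run Lemma~\ref{lem:scalar} on the variable $\lambda_j(x)$ with $\beta_j=(\gamma/(2\Lambda_J^2))^j$. The total gain is at least $dJ/4$. The resulting comparators $y_j\in[\beta_j,\Lambda_J\beta_j]$ satisfy $y_1\le\gamma/2$ and $y_{j+1}\le\gamma y_j/2$.

We look for $u=v_0+\sum_l\tau_l(v_l-v_0)$ with $\lambda_j(u)=y_j$ for all $j$. This is the triangular system $\sum_{l\ge j}\tau_l\lambda_j(v_l)=y_j$. By downward induction its solution has $0\le\tau_j\le y_j/\gamma$, because the induction hypothesis gives $\sum_{l>j}\tau_l\le\sum_{l>j}y_l/\gamma\le y_j$. Thus $\sum_j\tau_j\le2y_1/\gamma\le1$, and $u\in P$.

The construction takes at most $2d(2\Lambda_J^2/\gamma)^d$ rounds. Take the largest $J$ for which this is at most $T$. Once $T$ is large in terms of $d$ and $\gamma$, we have $T<2d(2\Lambda_{J+1}^2/\gamma)^d\le\Lambda_{J+2}$. Hence $J=\Omega(\log^*T)$.
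\end{proof}

\subsection{Upper Bound: Covering by Simplices}

\begin{theorem}\label{thm:general-upper}
Let $\cX$ be a compact convex set. Suppose that $\cX$ contains $N$ simplices, each with at most $s$ vertices, such that every point of $\cX$ is $\varepsilon$-dominated by a point of their union. Then
\[
V_T(\cX)\le2\varepsilon T+\order(\log N+s\log s+s\log^*T).
\]
In particular, a $d$-dimensional polytope $P$ with $n$ vertices has $V_T(P)=\order(d\log^*T+d\log n)$, and $V_T([0,1]^d)=\order(d\log^*T+d\log d)$.
\end{theorem}

\begin{proof}
List the vertices of all the simplices as $v_1,\dots,v_n$. Pull the losses back to $\Delta_n$ along $x\mapsto\sum_ix_iv_i$, run the learner of Theorem~\ref{thm:faces}, and play the images of its actions. By \eqref{eq:dom}, moving the comparator into the union costs at most $2\varepsilon T$.

By Carath\'eodory's theorem, $P$ is a union of at most $n^{d+1}$ simplices with $d+1\le n$ vertices each. The cube is a union of $d!$ simplices with $d+1$ vertices each. In both cases take $\varepsilon=0$.
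\end{proof}

Theorems~\ref{thm:general-lower} and~\ref{thm:general-upper} give $V_T(P)=\Theta(d\log^*T)$ for all sufficiently large $T$. The term $d\log^*T$ dominates only for extremely long horizons. The upper bound, however, holds for every $T$, and it improves on $d\log(1+T/d)$ as soon as $T$ is superpolynomial in $n$.

\begin{remark}
Theorem~\ref{thm:general-upper} contains the bound of \cite{zhang,tao} for every $d$-dimensional compact convex set, by a standard volume argument. The average of $\vol(\cX\cap(2c-\cX))$ over $c\in\cX$ is $2^{-d}\vol(\cX)$. So, after a translation, $K=\cX\cap(-\cX)$ has at least this volume. For $\varepsilon=d/T<1$, take a maximal subset of $\cX$ whose pairwise differences lie outside $\varepsilon K$. Comparing volumes shows that it has at most $(6/\varepsilon)^d$ points. By maximality it meets $(1-\varepsilon)u+\varepsilon K$ for each $u\in\cX$. The case $s=1$ of the theorem then gives $\order(d\log(1+T/d))$.
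\end{remark}

We finish with the consequence for games. In the alternating dynamic of \cite{hait}, the first player chooses $x_t$ after seeing $y_{t-1}$, and the second chooses $y_t$ after seeing $x_t$. Suppose each loss lies in $[-1,1]$ and is convex in the player's own action, and both learners have worst-case alternating regret at most $V$. Theorems~1 and~2 of \cite{hait} state that the uniform distribution on $\{(x_t,y_t),(x_{t+1},y_t)\}_{t\in[T]}$ is then an $\order(V/T)$-approximate coarse correlated equilibrium. If the game is zero-sum, the average strategies form an $\order(V/T)$-approximate Nash equilibrium.

\begin{corollary}
Consider such a game in which both action sets are polytopes of dimension at most $d$ with at most $n$ vertices. There are deterministic learners for which both equilibrium errors are
\[
\order\Bigl(\frac{d\log^*T+d\log n}T\Bigr).
\]
\end{corollary}

\section{Conclusion}

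For bounded convex losses, the minimax alternating regret grows like $\log^*T$ on every polytope, and no nontrivial domain allows slower growth. The $\log T$ rate of \cite{zhang,tao} therefore requires a non-polyhedral domain. On the simplex our bounds match in all parameters. Our learners know the horizon and are obtained by solving a finite but very large zero-sum game. It remains open to attain these rates efficiently, and to determine the rate on every non-polyhedral convex set.

\appendix
\section{Omitted Details in Section~\ref{sec:upper}}\label{app:lemmas}

We first reduce the adversarial problem to a finite game.

\begin{proof}[Proof of Lemma~\ref{lem:duality}]
Let $Z=\cU\cup\Gamma_{nT}([n])$. Since $[0,1]^Z$ is totally bounded, there is a finite family $\mathcal L$ of convex losses such that every convex $f:\Delta_n\to[0,1]$ is within $1/T$ on $Z$ of a member of $\mathcal L$. Consider the finite zero-sum game with payoff $\AltReg_T(u)$, in which the learner picks a deterministic $Z$-valued strategy and the adversary picks $(f_1,\dots,f_T,u)\in\mathcal L^T\times\cU$.

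A mixed strategy of the adversary is a prior. Against it, the learner can minimize $m_t$ over $Z$ in each round, and \eqref{eq:dom} gives $\min_Zm_t\le\mu_t+2/T$. The expected payoff is then at most $B+4$. By the minimax theorem, some mixed strategy of the learner guarantees $B+4$ against every element of $\mathcal L^T\times\cU$.

On arbitrary losses, round each loss to $\mathcal L$, feed the rounded history to this mixed strategy, and play its mean action. By Jensen's inequality the mean does at least as well as the random action. The random action and the comparator lie in $Z$, so rounding adds at most $4$.
\end{proof}

The next proof applies the variance correction of \cite{zhang} to the potential of nested exponential weights, and adds a predictable shift of the scores.

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Put $\eta_k=(3/2)^k/160$, $\eta_{-1}=0$, $\rho_k=2^{1-k}$ and $\delta=1/20$, so that $\sum_{k\ge0}\eta_k\rho_k\le\delta$. View the cells of the partitions as the nodes of a tree. For $R\in\R^{\cU}$, set $F_{\{u\}}(R)=R_u$ at depth $H$, and
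\[
F_v(R)=\frac1{\eta_k}\log\sum_{v'\text{ child of }v}e^{\eta_kF_{v'}(R)}\qquad(v\in\cT_k,\ k<H).
\]
The root function $F$ satisfies $F(R)\ge\max_uR_u$ and $F(0)\le\sum_{k<H}\eta_k^{-1}\log B_k$. The transition probabilities $\pi(v'\mid v)=e^{\eta_k(F_{v'}-F_v)}$ define a distribution $\pi$ on $\cU$, and $\nabla F_v=\pi(\cdot\mid v)$.

\emph{Derivative bounds.}
Differentiating the recursion twice gives
\begin{equation}\label{eq:recursion}
F_v''[z,z]=\sum_{v'}\pi(v'\mid v)F_{v'}''[z,z]+\eta_k\Var_{v'\sim\pi(\cdot\mid v)}\bigl(\E_\pi[z\mid v']\bigr).
\end{equation}
The law of total variance and summation by parts then give
\begin{equation}\label{eq:hessian}
F''[z,z]=\sum_{k<H}(\eta_k-\eta_{k-1})\sum_{v\in\cT_k}\sum_{u,u'\in v}\frac{\pi(u)\pi(u')}{2\pi(v)}(z_u-z_{u'})^2.
\end{equation}
Let $\ell$ be regular, and let $\partial_\ell$ denote the derivative in $R$ along $\ell$. Consider $v\in\cT_k$ and a child $v'$. Both $\partial_\ell F_v$ and $\partial_\ell F_{v'}$ are averages of values of $\ell$ on $v$, so they differ by at most $\rho_k$. By \eqref{eq:recursion}, both second derivatives lie between $0$ and $\sum_{j\ge k}\eta_j\rho_j^2\le\delta\rho_k$. Summing along the path from the root gives, for every node $v$,
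\begin{equation}\label{eq:logpi}
|\partial_\ell\log\pi(v)|\le\delta,\qquad|\partial_\ell^2\log\pi(v)|\le\delta^2.
\end{equation}
Each weight $\omega=\pi(u)\pi(u')/\pi(v)$ therefore satisfies $|\partial_\ell\omega|\le3\delta\omega$ and $|\partial_\ell^2\omega|\le12\delta^2\omega$. All coefficients in \eqref{eq:hessian} are nonnegative, so for every $z$,
\begin{equation}\label{eq:concordant}
|F^{(3)}[z,z,\ell]|\le3\delta F''[z,z],\qquad|F^{(4)}[z,z,\ell,\ell]|\le12\delta^2F''[z,z].
\end{equation}

\emph{The corrected potential.}
For regular $\ell$, define $\Psi(R,\ell)=F(R)-F''(R)[\ell,\ell]$ and
\[
\tilde p=\nabla_R\Psi=\pi-\partial_\ell^2\pi,\qquad p=\nabla_R\Psi+\nabla_\ell\Psi=\tilde p-2\partial_\ell\pi.
\]
The entries of $p$ sum to one. By \eqref{eq:logpi}, $\tilde p\ge(1-2\delta^2)\pi$ and $|p-\tilde p|\le2\delta\pi\le\tilde p/8$. By \eqref{eq:concordant}, $\Psi$ is convex in $R$.

Let $\ell'$ also be regular, put $z=\ell+\ell'$, and let $G(\theta)=\Psi(R-\theta z,\ell-\theta z)$. For $\theta\in[0,1]$, the function $\ell_\theta=\ell-\theta z=(1-\theta)\ell-\theta\ell'$ is regular. With derivatives of $F$ taken at $R-\theta z$,
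\[
G''(\theta)=-F''[z,z]-4F^{(3)}[z,z,\ell_\theta]-F^{(4)}[z,z,\ell_\theta,\ell_\theta]\le(-1+12\delta+12\delta^2)F''[z,z]\le0.
\]
Since $\Psi$ is even in its second argument, $G(1)\le G(0)+G'(0)$ reads
\begin{equation}\label{eq:onestep}
\Psi(R-z,\ell')\le\Psi(R,\ell)-\ip{p}{z}.
\end{equation}

\emph{Telescoping.}
Put $z_t=g_{t-1}+g_t$, $R_0=0$, $R_t'=R_{t-1}+w_t-|w_t|/8$ and $R_t=R_t'-z_t$. Let $p_t,\tilde p_t$ be the vectors above at $(R_t',g_{t-1})$. They are $\cF_{t-1}$-measurable. Convexity in $R$ gives
\[
\Psi(R_t',g_{t-1})-\Psi(R_{t-1},g_{t-1})\le\ip{\tilde p_t}{w_t-|w_t|/8}\le\ip{p_t}{w_t}.
\]
Combined with \eqref{eq:onestep}, this yields $\Psi(R_t,g_t)\le\Psi(R_{t-1},g_{t-1})-\ip{p_t}{z_t-w_t}$. Since $z_t-w_t=g_t-\bar g_t+c_t$, the last inner product has conditional mean $c_t$. Summing, and using $g_0=g_{T+1}=0$, we get $\E F(R_{T+1})\le F(0)-\sum_t\E c_t$. On the other hand,
\[
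F(R_{T+1})\ge R_{T+1}(U)=\sum_t\bigl(\bar g_t(U)-g_t(U)-c_t-|w_t(U)|/8\bigr).
\]
Taking expectations and comparing the two bounds proves the lemma.
\end{proof}

The iterated logarithm in the upper bound comes from the following martingale inequality.

\begin{lemma}\label{lem:jump}
Let $(\cG_t)_{t\ge0}$ be a filtration on a finite probability space. Let $W\in[1/D,1]$ be a random variable and $Y_t=\E[W\mid\cG_t]$. For $c\in(0,1)$ and $L=e^{20}c^{-4}$,
\[
\sum_{t\ge1}\E\bigl(\PP(W>LY_{t-1}\mid\cG_t)-c\bigr)_+=\order(\log^*D).
\]
\end{lemma}

\begin{proof}
Set $\kappa_0=\log L\ge20$ and $\kappa_{j+1}=e^{\kappa_j/4}$. Then $\kappa_{j+1}\ge4\kappa_j$, so $\kappa_{j+2}\ge e^{\kappa_j}$ and $\sum_{j\ge0}1/\kappa_{j+1}\le c$. Let
\[
p_{t,j}=\PP\bigl(\kappa_j<\log(W/Y_{t-1})\le\kappa_{j+1}\mid\cG_t\bigr).
\]
The positive part in the statement is at most $\sum_jp_{t,j}\mathbf 1\{p_{t,j}>1/\kappa_{j+1}\}$. Since $W/Y_{t-1}\le D$, only $\order(\log^*D)$ indices $j$ contribute. Fix $j$, write $\kappa=\kappa_{j+1}$, and call $t$ \emph{active} if $p_{t,j}>1/\kappa$. It suffices to show that $\E\sum_{t\text{ active}}p_{t,j}\le4$.

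Partition $\R$ into half-open intervals $I$ of length $\kappa$, and assign $t$ to the interval containing $\log Y_{t-1}$. Let $E_I$ be the event that $\log W$ lies in $I$ or in the next interval above it. Then $\sum_I\PP(E_I)=2$, and $p_{t,j}\le\PP(E_I\mid\cG_t)$ whenever $t$ is assigned to $I$. The first active time $\tau$ assigned to $I$ is a stopping time. Hence
\[
\E[p_{\tau,j}\mathbf 1\{\tau<\infty\}]\le\PP(E_I),\qquad\PP(\tau<\infty)\le\kappa\,\PP(E_I).
\]

At an active time, $Y_t\ge p_{t,j}e^{\kappa_j}Y_{t-1}\ge\kappa^3Y_{t-1}$. Cover $I$ by at most $2\kappa$ unit intervals $[x-1,x]$. An active time with $\log Y_{t-1}\in[x-1,x]$ is an upcrossing of $[e^x,Ae^x]$ by $Y$, where $A=\kappa^3/e$. Whenever $Y$ is at most $e^x$, the maximal inequality bounds the conditional probability of later reaching $Ae^x$ by $1/A$. So the conditional expected number of such upcrossings after $\tau$ is at most $\sum_{k\ge1}A^{-k}\le6/\kappa^3$.

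The total contribution of $I$ is therefore at most $\PP(E_I)(1+\kappa\cdot2\kappa\cdot6/\kappa^3)\le2\PP(E_I)$. Summing over $I$ finishes the proof.
\end{proof}

It remains to prove Lemma~\ref{lem:positive}. We compare successive posteriors through a partition of $\cU$ that is refined over time. The partition is used only in the analysis.

\begin{proof}[Proof of Lemma~\ref{lem:positive}]
For $r\in(0,1/50]$, write $u'\succeq u$ if $u'+X_{t-1}\ge(1-r)(u+X_{t-1})$. This relation depends on $t$ and $r$. For $S\subseteq\cU$, let $S^\downarrow=\{u\in\cU:u'\succeq u\text{ for some }u'\in S\}$, and put
\[
\xi_t(r)=\max_{S\subseteq\cU}\bigl[q_{t-1}(S)-1.05\,q_t(S^\downarrow)\bigr].
\]
This quantity is monotone in $r$. We will show that
\begin{equation}\label{eq:sets}
\sum_t\E\,\xi_t(r)=\order\bigl(\log N+s\log(s/r)+s\log^*D\bigr).
\end{equation}
To deduce the lemma, take $y\in(0,2]$, $r=y/100$ and $S=\{h_t>y\}$. By \eqref{eq:hyp}, $S^\downarrow\subseteq\{h_t>0.94y\}$. Integrating over $y$ gives
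\[
\ip{q_{t-1}}{h_t}\le\frac{1.05}{0.94}\ip{q_t}{h_t}+\int_0^2\xi_t(y/100)\,dy.
\]
Since $1.05/0.94<9/8$ and $\log(1/y)$ is integrable at zero, the lemma follows from \eqref{eq:sets}. We now fix $r$ and prove \eqref{eq:sets}.

\emph{Step 1: the partitions.}
Let $c=1/(100s)$ and $L=e^{20}c^{-4}$. The \emph{bin} of $x\in(0,1]$ is $\lfloor r^{-1}\log(1/x)\rfloor$. We build nested $\cF_t$-measurable partitions $\cP_t$ of $\cU$. In each cell some coordinates are marked \emph{settled}, and each settled coordinate has the same bin throughout the cell. The partition $\cP_0$ groups points by support, with no coordinate settled.

At time $t$, consider $a\in\cP_{t-1}$ with $q_t(a)>0$, and an unsettled coordinate $i$ in its support. Let $Y_{a,i}$ be the mean of $u_i$ under $q_{t-1}(\cdot\mid a)$, so that $Y_{a,i}\le X_{t-1,i}/q_{t-1}(a)$. Call $u_i$ \emph{low} if $u_i\le rX_{t-1,i}$, \emph{high} if $u_i>LY_{a,i}$, and \emph{medium} if it is neither. Let $\alpha_{t,i}(a)$ and $\gamma_{t,i}(a)$ be the probabilities of medium and high under $q_t(\cdot\mid a)$.

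We \emph{query} $i$ if $\alpha_{t,i}(a)>c$. The answer to a query is the bin of $u_i$ if $u_i$ is medium, and ``no'' otherwise. Split $a$ according to all the answers. A coordinate whose bin was returned is settled in the new cell and in all its descendants. Cells with $q_t(a)=0$ are not split. This defines $\cP_t$.

Let $a_t$ be the cell of $\cP_t$ containing $U$. Put $\cG_t=\sigma(\cF_t,a_t)$ and $\cG_t'=\sigma(\cF_t,a_{t-1})$, so that $\cG_{t-1}\subseteq\cG_t'\subseteq\cG_t$. The laws of $U$ given $\cG_{t-1}$ and given $\cG'_t$ are $q_{t-1}(\cdot\mid a_{t-1})$ and $q_t(\cdot\mid a_{t-1})$, respectively. We omit the argument of $\alpha_{t,i}$ and $\gamma_{t,i}$ when it is $a_{t-1}$. Then
\begin{equation}\label{eq:counts}
\sum_t\E\sum_{i\text{ queried}}\alpha_{t,i}\le s,\qquad
\sum_t\E\sum_{i\text{ unsettled}}(\gamma_{t,i}-c)_+=\order(s\log^*D).
\end{equation}
The first sum is the expected number of coordinates that ever become settled for $U$. For the second, condition on $a_0$ and apply Lemma~\ref{lem:jump} to each nonzero coordinate of $U$, with the filtration $\cG_0,\cG_1',\cG_1,\cG_2',\dots$.

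\emph{Step 2: the entropy of the partitions.}
Define
\[
I_t=\log\frac1{q_0(a_0)}+\sum_{\tau=1}^t\log\frac{q_\tau(a_{\tau-1})}{q_\tau(a_\tau)},\qquad
Z_t=\prod_{\tau=1}^t\frac{q_{\tau-1}(a_{\tau-1})}{q_\tau(a_{\tau-1})},\qquad \mathcal I=\E I_{T+1}.
\]
The sequence $I_t$ is nondecreasing, and
\begin{equation}\label{eq:info}
0\le\log\frac1{q_t(a_t)}=I_t+\log Z_t.
\end{equation}
Given $\cF_{t-1}$ and $a_{t-1}=a$, the ratio $q_{t-1}(a)/q_t(a)$ has mean $\PP(q_t(a)>0\mid\cF_{t-1})\le1$. Thus $Z_t$ is a nonnegative $(\cG_t)$-supermartingale with $Z_0=1$, and the maximal inequality gives $\E\max_t\log Z_t\le1$. Consequently $Q=\max_t\log(1/q_t(a_t))$ satisfies $\E Q\le\mathcal I+1$.

In the cell $a_{t-1}$, the medium values of a coordinate meet at most
\[
\nu_t=2+\frac1r\log\frac L{r\,q_{t-1}(a_{t-1})}=\order\Bigl(\frac s{r^2}\Bigl(1+\frac Qs\Bigr)\Bigr)
\]
bins. The binary entropy of $\alpha$ is at most $\alpha\log(e/\alpha)$. So, given $\cG_t'$, the answer to a query has entropy at most $\alpha_{t,i}\log(e\nu_t/c)$. The conditional mean of $I_t-I_{t-1}$ is the joint entropy of the answers, which is at most the sum of their entropies.

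We may therefore charge $\log(e\nu_t/c)$ to each coordinate that becomes settled for $U$ at time $t$. There are at most $s$ charges in total, and $\E I_0\le\log N$. By Jensen's inequality,
\[
\mathcal I\le\log N+s\,\E\max_t\log\frac{e\nu_t}c
\le\log N+\order\bigl(s\log(s/r)\bigr)+s\log\Bigl(1+\frac{\mathcal I+1}s\Bigr).
\]
Since $\mathcal I$ is finite and $\log(1+x)\le1+x/2$, we obtain $\mathcal I=\order(\log N+s\log(s/r))$.

\emph{Step 3: comparing the posteriors.}
Let $a\in\cP_{t-1}$, and suppose all unsettled coordinates in the support of $u\in a$ are low. Then $u'\succeq u$ for every $u'\in a$. Indeed, a settled coordinate has $u_i'\ge e^{-r}u_i\ge(1-r)u_i$. For a low coordinate, $(1-r)(u_i+X_{t-1,i})\le X_{t-1,i}$. Outside the support, $u_i=u_i'=0$.

Hence, if $S$ meets $a$ and $q_t(a)>0$, a union bound gives
\[
q_t(S^\downarrow\mid a)\ge1-2cs-\sum_{i\text{ queried}}\alpha_{t,i}(a)-\sum_{i\text{ unsettled}}(\gamma_{t,i}(a)-c)_+.
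\]
Sum over the cells that meet $S$. Since $1.05(1-2cs)=1.029$, \eqref{eq:counts} yields
\[
\sum_t\E\,\xi_t(r)\le\sum_t\E\sum_{a\in\cP_{t-1}}\bigl(q_{t-1}(a)-1.029\,q_t(a)\bigr)_++\order(s\log^*D).
\]
For $x,y\ge0$ we have $(x-1.029y)_+\le C(\sqrt x-\sqrt y)^2$, where $C=(1-1.029^{-1/2})^{-2}$. Squared Hellinger distance is at most relative entropy. The first term on the right is therefore at most
\[
C\sum_t\E\sum_{a\in\cP_{t-1}}q_t(a)\log\frac{q_t(a)}{q_{t-1}(a)}=-C\,\E\log Z_{T+1}\le C\,\mathcal I,
\]
where the last step uses \eqref{eq:info}. Together with Step 2, this proves \eqref{eq:sets}.
\end{proof}

\end{document}
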